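# ON THE PERFORMANCE OF NOISY IMITATION IN CAPACITATED TRAFFIC NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a traffic network with hard arc capacities, the Beckmann user equilibrium costs at most $\alpha$ times the system optimum, where $\alpha$ is the price of anarchy without capacities. Other equilibria can be arbitrarily bad. We ask which outcome drivers reach when there are neither tolls nor queues. In our model, drivers copy each other's routes with a bias toward faster ones, occasionally try a random route, and are turned away from saturated arcs. Every origin-destination pair is assumed to have one route without capacity limits. We prove that if the bias is weak, exploration is suitably rare, and each pair has enough drivers, then from every initial state the expected time-averaged cost is at most $\alpha$ times the optimum, plus a small additive error. For suitable parameters, the number of revisions per driver is polynomial in the inverse error, the number of routes per pair, and the number of capacitated arcs per route. It does not otherwise depend on the size of the network or the population. This follows from a no-regret theorem for bounded, time-varying route costs. For a logistic bias of any strength, the same selection occurs in the large-population limit, but a strong bias can delay it for a time exponential in the size of the network.

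## 1. Introduction

Without capacities, the total travel time of a user equilibrium exceeds that of a system optimum by at most a factor $\alpha(\mathcal L)$, which depends only on the class $\mathcal L$ of latency functions and equals $4/3$ for linear ones (Roughgarden and Tardos 2002; Roughgarden 2003). Schulz and Stier Moses (2002) found that hard capacities create many equilibria, some of them arbitrarily inefficient. They also showed that one equilibrium keeps the factor $\alpha(\mathcal L)$, namely the minimizer of the potential of Beckmann, McGuire, and Winsten (1956) subject to the capacities. Correa, Schulz, and Stier-Moses (2004) extended this to more general latency functions.

This guarantee describes traffic only if drivers find that particular equilibrium. It is distinguished from the others by Lagrange multipliers on the saturated arcs, which are usually read as tolls or queueing delays (Larsson and Patriksson 1999; see Marcotte, Nguyen, and Schoeb 2004 for an alternative model). But tolls require an authority, and queueing delays would add travel time that the guarantee does not count. A driver who has a place on a saturated arc sees no multiplier, and has no reason to yield to someone who needs the place more.

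We show that a simple form of imperfect behavior supplies the multipliers. Drivers copy each other's routes, somewhat more readily when the new route is faster, and now and then they try a random route. A switch that would violate a capacity is refused. We assume that every origin-destination (OD) pair has one uncapacitated route, which may be slow.

Our main result concerns drivers whose bias is weak. Suppose that each OD-pair has at most $M$ routes, that each route has at most $M$ capacitated arcs, and that route travel times are scaled to lie in $[0,1]$. Let the bias and the exploration rate be suitable inverse polynomials in $M/\delta$, and let every OD-pair have at least $\mathrm{poly}(M/\delta)$ drivers. Then, from any initial state and for every $T\ge \mathrm{poly}(M/\delta)$,
$$\frac1T\int_0^T \mathbb E\,C(f(t))\,dt\;\le\;\alpha(\mathcal L)\,(C^*+\delta d).$$
Here $C(f(t))$ is the total travel time at time $t$, $C^*$ is that of the system optimum, and $d$ is the number of drivers, each of whom revises at a constant rate. Thus the bound for the best equilibrium holds even if the drivers start in the worst one. The numbers of arcs and OD-pairs play no role. If capacities along each route are well separated, the time depends only logarithmically on the number of routes. In that case, the fractions of time during which the arcs are saturated, divided by the bias, are nearly optimal Lagrange multipliers.

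The idea is that a refusal acts like a toll whose size is the probability of being refused. Tolls add up along a route, whereas a driver can be refused only once. We therefore have to show that two essentially different arcs of a route are saturated together much more rarely than one is saturated alone, in every network and long before the process is stationary.

Some restriction on the bias is necessary for such a time bound. For the logistic rule, we show that a large population approaches the Beckmann equilibrium whatever the strength of the bias, up to an error due to exploration. If the bias is strong, however, traffic can remain inefficient for a time exponential in the size of the network, even for constant $M$.

Fast convergence of imitation and of no-regret learning is known without capacities (Fischer, Räcke, and Vöcking 2010; Ackermann et al. 2008; Blum, Even-Dar, and Ligett 2010). The dynamics that we know to reach capacitated equilibria use adjustable prices (R.-Y. Guo et al. 2016) or a projection onto the feasible set (Nagurney and Zhang 1996). Logit noise favors potential minimizers in the stationary regime (Blume 1993), a fact that Asadpour and Saberi (2009) used for efficiency bounds. That regime can take exponentially long to reach; Kleer (2021) gives fast samplers for special congestion games.

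The closest precedent for our mechanism is the theory of loss networks, where limiting blocking probabilities correspond to the dual variables of a convex program (Kelly 1986; Hunt and Kurtz 1994; Zachary and Ziedins 2009). It is also known that rejecting the steps of a random walk that leave a domain leads to normal reflection in the diffusion limit (Burdzy and Chen 2008). These are limit theorems for a fixed network or domain. Our proof starts from the entropy method of M. Z. Guo, Papanicolaou, and Varadhan (1988); Liu et al. (2024) use the same principle for slowly mixing algorithms. The new ingredient is the uniform control of simultaneous saturation in Sections 3.2 and 3.4.

Section 2 defines the dynamics. Section 3 treats a weak bias and contains the main result, Theorem 3.7. Section 4 treats a strong bias, and Section 5 lists open questions.

## 2. The Basic Model

We are given a directed network with arc set $A$ and $k$ OD-pairs. Pair $i$ has $d_i\ge1$ drivers and a set $\mathcal P_i$ of routes, which may consist of all simple paths between its endpoints or only of some. Routes of different pairs are regarded as different, and $d:=\sum_i d_i$. Each capacity $c_a$ is a positive integer or infinite, and arcs of finite capacity are called *bottlenecks*. Throughout the paper, each $\mathcal P_i$ is assumed to contain a designated *fallback route* $O_i$ without bottlenecks.

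A *flow* is a real vector $f\ge0$ with $\sum_{P\in\mathcal P_i}f_P=d_i$ for all $i$. It is *feasible* if $f_a:=\sum_{P\ni a}f_P\le c_a$ for all $a$. A *state* is an integral feasible flow. The *slack* of a bottleneck is $s_a:=c_a-f_a$, and $S=S(f)$ is the set of *saturated* arcs, those of slack zero.

Latency functions $\ell_a\in\mathcal L$ are non-negative, continuous and non-decreasing. We write
$$\ell_P(f):=\sum_{a\in P}\ell_a(f_a),\qquad C(f):=\sum_a \ell_a(f_a)f_a,\qquad \Phi(f):=\sum_a\int_0^{f_a}\ell_a(x)\,dx .$$
We choose the unit of travel time so that $\ell_P(f)\le1$ for all routes, including the fallbacks, and all feasible $f$. Additive errors refer to this unit. The minima of $C$ and $\Phi$ over feasible flows are $C^*$ and $\Phi^*$. A feasible flow is a *user equilibrium* if no used route is slower than a route of the same pair that has no saturated arc. The minimizers of $\Phi$ are the *Beckmann user equilibria*.

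Following Correa et al. (2004), we take $\alpha(\mathcal L)$ to be the least $\alpha\ge1$ such that $x\ell(v)\le x\ell(x)+(1-1/\alpha)v\ell(v)$ for all $\ell\in\mathcal L$ and $x,v\ge0$. This inequality and the convexity of $\Phi$ give, for any two flows,
$$\frac{C(f)}{\alpha(\mathcal L)}-C(g)\le\langle\ell(f),f-g\rangle,\qquad \Phi(f)-\Phi(g)\le\langle\ell(f),f-g\rangle, \tag{2.1}$$
where the inner product is taken over routes.

Drivers follow the pairwise comparison process of evolutionary game theory (see Traulsen, Nowak, and Pacheco 2006), subject to the capacities. At rate $1$, a driver samples a uniformly random driver of her OD-pair and considers that driver's route. At rate $\mu>0$, she considers a route drawn from a fixed distribution $p$ on $\mathcal P_i$. We let $K\ge2$ be such that $p_P\ge1/K$ for all routes. A driver on $P$ who considers $Q$ tries to switch with probability $\phi(\kappa(\ell_P-\ell_Q))$. She succeeds unless $Q\setminus P$ contains a saturated arc.

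The number $\kappa>0$ is the *bias*. The rule $\phi:\mathbb R\to(0,1]$ is any twice continuously differentiable function with $\phi'(0)>0$. After rescaling time and $\kappa$ by constants, we may replace $\phi$ by a function $\rho$ with $\rho(0)=1$ and $\rho'(0)=1/2$. An example is the *logistic rule* $\rho(u)=2/(1+e^{-u})$. For $P\in\mathcal P_i$, put
$$\theta_P:=\mu p_Pd_i,\qquad h_P:=f_P+\theta_P .$$
If $f$ and $f'$ are states and $f'$ arises by moving one driver of pair $i$ from $P$ to $Q$, then the process jumps from $f$ to $f'$ at rate $q(f,f')\rho_{PQ}$, where
$$q(f,f'):=\frac{f_Ph_Q}{d_i},\qquad \rho_{PQ}:=\rho\big(\kappa(\ell_P-\ell_Q)\big). \tag{2.2}$$
We write $f(t)$ for the state at time $t$ and $\mathcal A$ for the generator.

A variant of an example of Schulz and Stier Moses explains these assumptions. Two OD-pairs with $n$ drivers each share a bottleneck of capacity $n$ and latency $0$. Their fallbacks take times $1$ and $\gamma\ll1$. The state in which the second pair fills the bottleneck is an equilibrium of cost $C^*/\gamma$, and drivers who never make mistakes stay there. If drivers make mistakes but react only to the sign of a gain, the process treats the pairs symmetrically, and its long-run cost is at least $C^*/(2\gamma)$. Finally, without fallbacks, two pairs that fill each other's preferred bottleneck may be unable to move at all.

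## 3. The Case of a Weak Bias

In this section, route costs need not come from latency functions. We allow any $\ell_P=\ell_P(t,f)\in[0,1]$ that is piecewise continuous in $t$. The error bound depends on the network through a single number.

**Definition 3.1.** An instance has *local complexity* at most $M\ge2$ if no route contains more than $M$ bottlenecks and one of the following holds:

(a) $p_P\ge1/M$ for all routes $P$;

(b) $p_{O_i}\ge1/M$ for all $i$, and $|c_a-c_b|\ge\max\{c_a,c_b\}/M$ for any two bottlenecks $a\ne b$ on a common route.

Case (a) covers uniform exploration among at most $M$ routes per pair, with arbitrary capacities. Case (b) allows any number of routes.

Constants in $O(\cdot)$ depend only on $\rho$ in this section. Fix $\kappa_0\in(0,1/2]$ such that $|\rho(u)-1|\le|u|$ for $|u|\le\kappa_0$. We assume local complexity at most $M$, an arbitrary initial state, and
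$$0<\kappa\le\kappa_0,\quad 0<\varepsilon\le1,\quad \mu=\varepsilon\kappa,\quad d_i\ge\frac K{\mu^2}\ \text{ for all }i,\quad T\ge\frac2\mu\ln\frac K\mu . \tag{3.1}$$
In particular, $h_P\ge\theta_P\ge1/\mu\ge2$. Put
$$t_0:=1/\kappa,\qquad \eta:=\kappa\sqrt{M/\varepsilon},\qquad \Delta:=M\varepsilon+M^3\kappa^{1/10}/\varepsilon .$$
Then $\mu\le\kappa\le\eta$, $t_0\le\varepsilon T$, and $T-t_0\ge\mu^{-1}\ln(K/\mu)\ge1/\kappa$. We observe the process at a uniformly random time in $[t_0,T]$. We write $\mathbf E$ for the corresponding expectation and $\nu$ for the law of the observed state.

### 3.1. Approximate Balance

We first show that, under $\nu$, each move occurs about as often as its reverse. The following estimate is standard in the entropy method; we include its proof.

**Lemma 3.2.** *Let $q$ be the rates of a finite irreducible chain that is reversible with respect to a distribution $\pi$, with total rate at most $\bar q$ out of each state. Consider a chain whose time-dependent rates lie between $(1-\xi)q$ and $(1+\xi)q$, where $\xi\le1/2$. Its law $\nu$, averaged over a time interval of length $L$, satisfies*
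$$\mathcal E(\nu):=\sum_{\{f,f'\}}\Big(\sqrt{\nu(f)q(f,f')}-\sqrt{\nu(f')q(f',f)}\Big)^2\le\frac{\ln(1/\pi_{\min})}{L}+2\xi^2\bar q .$$

*Proof.* The law $\nu_t$ at time $t>0$ is strictly positive, and $H(t):=\sum_f\nu_t(f)\ln(\nu_t(f)/\pi(f))$ lies between $0$ and $\ln(1/\pi_{\min})$. For adjacent states, let $F=\nu_t(f)q(f,f')$ and $F'=\nu_t(f')q(f',f)$, and let $r,r'\in[1-\xi,1+\xi]$ be the factors multiplying the two rates. By reversibility, the pair contributes $(rF-r'F')\ln(F/F')$ to $-H'(t)$. Apply $\ln x\ge2(1-x^{-1/2})$ to $F/F'$ and to $F'/F$. The contribution is then at least
$$\begin{aligned}2(\sqrt F-\sqrt{F'})(r\sqrt F-r'\sqrt{F'})&\ge2(\sqrt F-\sqrt{F'})^2-2\xi\,|\sqrt F-\sqrt{F'}|\,(\sqrt F+\sqrt{F'})\\&\ge(\sqrt F-\sqrt{F'})^2-2\xi^2(F+F').\end{aligned}$$
Hence $\mathcal E(\nu_t)\le-H'(t)+2\xi^2\bar q$. Average over time and use the convexity of $\mathcal E$. □

The rates $q$ in (2.2) are irreducible, since all drivers can move to their fallbacks and each move can be undone. They satisfy detailed balance for
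$$\pi(f)\propto\prod_P\frac{\theta_P(\theta_P+1)\cdots(\theta_P+f_P-1)}{f_P!}.$$
Each of these weights is at least $1$, because $\theta_P\ge1$. Their sum is at most the product over $i$ of the coefficient of $x^{d_i}$ in $(1-x)^{-\mu d_i}$, and hence at most $(1-x)^{-\mu d}x^{-d}$ for $0<x<1$. Taking $x=1/(1+\mu)$ gives
$$\ln(1/\pi_{\min})\le\mu d\,\big(1+\ln(1+1/\mu)\big). \tag{3.2}$$
Lemma 3.2, with $\xi=\kappa$ and $\bar q=(1+\mu)d$, now yields
$$\mathcal E(\nu)=O(\kappa^2d). \tag{3.3}$$

We also need the fallbacks to remain in use. Let $z_i:=h_{O_i}/d_i$.

**Lemma 3.3.** *For every $i$, $\mathbf E\,z_i^{-2}=O(M^2/\varepsilon^2)$.*

*Proof.* Write $O=O_i$, $h=h_O$, $v=1-f_O/d_i$ and $\zeta=M/\varepsilon$. Let $I$ and $J$ be the rates at which $h$ increases and decreases by one. Moves to $O$ are never refused, so $I\ge(1-\kappa)vh$, while $J\le(1+\kappa)(v+\mu)f_O$. Since $v\theta_O\ge\theta_O-\mu h$, we get $I-J\ge\theta_O-5\kappa h$. Moreover, $I+J\le4h$ and $h\ge1/\mu\ge2$. Therefore
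$$\mathcal A\frac1h\le-\frac{I-J}{h^2}+\frac{2(I+J)}{h^3}\le-\frac{\theta_O}{h^2}+\frac{13\kappa}h .$$
As $\theta_O/d_i\ge\kappa/\zeta$, the function $m(t):=\mathbb E\,z_i(t)^{-1}$ satisfies
$$m'\le\kappa\big(13m-\zeta^{-1}\,\mathbb E\,z_i(t)^{-2}\big). \tag{3.4}$$
Jensen's inequality gives $(1/m)'\ge\kappa(1/\zeta-13/m)$. Thus $1/m(t)\ge(1-e^{-13\kappa t})/(13\zeta)$, and $m(t)\le14\zeta$ for $t\ge t_0$. Integrating (3.4) over $[t_0,T]$ and using $\kappa(T-t_0)\ge1$, we obtain $\mathbf E\,z_i^{-2}\le196\zeta^2$. □

### 3.2. Rays

Let $P\in\mathcal P_i\setminus\{O_i\}$. If $f_P\ge1$, let $f^P$ be obtained from the state $f$ by moving one driver from $P$ to $O_i$. It is again a state. The *$P$-ray* of $f$ consists of $f,f^P,(f^P)^P,\dots$ and ends when $P$ is empty. Approximate balance prevents $\nu$ from concentrating at the start of a ray, in the following sense.

**Lemma 3.4.** *There are functions $j_P\ge0$ on the states, one for each non-fallback route, with two properties.*

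(i) *For every state $f$, $\nu(f)f_P$ is at most the sum of $j_P$ over the $P$-ray of $f$.*

(ii) *If $U_P$ are sets of states and $u:=d^{-1}\sum_P\mathbf E[f_P\mathbf 1_{U_P}]$, then*
$$\sum_P\sum_{f\in U_P}j_P(f)=O(\eta u^{1/4}+\mu)\,d .$$
*In particular, $\sum_P\sum_fj_P(f)=O(\eta d)$.*

*Proof.* Let $e_P(f)$ be the term of $\mathcal E(\nu)$ that belongs to $\{f,f^P\}$, and set $e_P(f)=0$ if $f_P=0$. With $z_i=z_i(f)$, define
$$j_P(f):=2\sqrt{e_P(f)\,\nu(f)f_P/z_i}+\theta_P\,\nu(f).$$
We have $q(f,f^P)=z_if_P$. Since $\theta_{O_i}\ge1$, we also have $q(f^P,f)\le z_i(f_P-1+\theta_P)$. Any $F,F'\ge0$ satisfy $F\le F'+2\sqrt F\,|\sqrt F-\sqrt{F'}|$. Apply this to $F=\nu(f)q(f,f^P)$ and $F'=\nu(f^P)q(f^P,f)$, and divide by $z_i$:
$$\nu(f)f_P\le\nu(f^P)(f_P-1)+\theta_P\,\nu(f^P)+2\sqrt{e_P(f)\,\nu(f)f_P/z_i}.$$
Iterating along the ray proves (i).

Different pairs $(P,f)$ give different terms of $\mathcal E(\nu)$, and $\sum_P\theta_P\le\mu d$. Two applications of the Cauchy–Schwarz inequality therefore bound the sum in (ii) by
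$$2\,\mathcal E(\nu)^{1/2}\,(ud)^{1/4}\Big(\sum_id_i\,\mathbf E\,z_i^{-2}\Big)^{1/4}+\mu d .$$
Now use (3.3) and Lemma 3.3. The last claim follows because $u\le1$. □

After one step along a $P$-ray, no arc of $P$ is saturated. Hence *the states with $P\cap S\neq\emptyset$ have pairwise disjoint $P$-rays*. For the total saturated capacity $\Lambda:=\sum_{a\in S}c_a=\sum_Pf_P|P\cap S|$, this gives
$$\mathbf E\Lambda\le M\sum_P\sum_fj_P(f)=O(M\eta d). \tag{3.5}$$

### 3.3. Regret and Refusals

Fix a flow $g$. For routes $P,Q$ of the same pair, let $\beta_{PQ}=1$ if $Q\setminus P$ contains a saturated arc, and $\beta_{PQ}=0$ otherwise. The net effect of refusals on motion toward $g$ is
$$B:=\sum_i\sum_{P,Q\in\mathcal P_i}\frac{f_Pg_Q}{d_i}\,(\beta_{PQ}-\beta_{QP}).$$
Note that the weights $f_Pg_Q/d_i$ have marginals $f$ and $g$. The next lemma uses the classical Lyapunov function of the replicator equation (see Hofbauer and Sigmund 1998).

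**Lemma 3.5.** *For every flow $g$,*
$$\kappa\,\mathbf E\langle\ell,f-g\rangle\le(1+\kappa)\,\mathbf EB+O(\mu+\kappa M\eta)\,d. \tag{3.6}$$
*If $g$ is feasible, then also*
$$\mathbf E\sum_Qg_Q\theta_Q/h_Q=O(M\eta d). \tag{3.7}$$

*Proof.* Put $\omega_{PQ}:=\rho_{PQ}(1-\beta_{PQ})$. For $Q\in\mathcal P_i$, the quantity $h_Q$ increases and decreases by one at rates
$$I=h_Q\sum_{P\ne Q}\frac{f_P}{d_i}\,\omega_{PQ},\qquad J=f_Q\sum_{P\ne Q}\frac{h_P}{d_i}\,\omega_{QP},$$
where $P$ ranges over $\mathcal P_i$. Both rates are $O(h_Q)$, and $h_Q\ge1/\mu\ge2$. Hence $\mathcal A\ln h_Q\ge(I-J)/h_Q-O(\mu)$. Including $P=Q$ in both sums leaves $I-J$ unchanged. With $W_Q:=\sum_Pf_P\omega_{QP}/d_i\ge0$, it follows that
$$\mathcal A\ln h_Q\ge\sum_P\frac{f_P}{d_i}(\omega_{PQ}-\omega_{QP})+\frac{\theta_Q}{h_Q}W_Q-O(\mu).$$
Since $\rho(u)=1+u/2+O(u^2)$ and $|\rho_{PQ}-1|\le\kappa$,
$$\omega_{PQ}-\omega_{QP}\ge\kappa(\ell_P-\ell_Q)-(1+\kappa)(\beta_{PQ}-\beta_{QP})-2\kappa\beta_{QP}-O(\kappa^2).$$
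As $\beta_{QP}\le|P\cap S|$, the sum of the $\beta_{QP}$ with weights $f_Pg_Q/d_i$ is at most $\Lambda$. So $V:=\sum_Qg_Q\ln h_Q$ satisfies
$$\mathcal AV\ge\kappa\langle\ell,f-g\rangle-(1+\kappa)B-2\kappa\Lambda+\sum_Q\frac{g_Q\theta_Q}{h_Q}W_Q-O(\mu+\kappa^2)\,d. \tag{3.8}$$
The values of $V$ lie in an interval of length $d\ln(1+K/\mu)$. By Dynkin's formula,
$$\mathbf E\,\mathcal AV\le\frac{d\ln(1+K/\mu)}{T-t_0}=O(\mu d).$$
Dropping the non-negative sum in (3.8) and using (3.5) proves (3.6).

If $g$ is feasible, then $B\le\sum_Qg_Q|Q\cap S|\le\Lambda$. Furthermore, $W_Q\ge\frac12(1-\sum_Pf_P\beta_{QP}/d_i)$, so the sum in (3.8) is at least $\frac12(\sum_Qg_Q\theta_Q/h_Q-\Lambda)$. Together with $\langle\ell,f-g\rangle\ge-d$ and (3.5), this proves (3.7). □

### 3.4. Simultaneous Saturation

The bound $B\le\Lambda$ is too weak for (3.6), because (3.5) is of order $\kappa$ and we need a bound that is small compared with $\kappa$. If no route contained two saturated arcs, $B$ would equal $\sum_{a\in S}(g_a-c_a)$, which is non-positive for feasible $g$. However, arcs that carry almost the same drivers can be saturated together. We count only one representative of such arcs, and show that the remaining coincidences are rare.

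**Lemma 3.6.** *In case* (a), *$\mathbf EB\le O(\kappa\Delta d)$ for every feasible flow $g$. In case* (b), *every flow $g$, feasible or not, satisfies*
$$\mathbf EB\le\mathbf E\sum_{a\in S}(g_a-c_a)+O(\kappa\Delta d).$$

*Proof.* In case (a), put $\hat g=g$ and $\tau=\kappa^{1/10}/2$. In case (b), put $\hat g=0$ and $\tau=1/M$. A route *separates* two bottlenecks if it contains exactly one of them. Call bottlenecks $a,b$ *distant* in the state $f$ if
$$\sum_{Q\text{ separates }a,b}(f_Q+\hat g_Q)\ge\tau\max\{c_a,c_b\}. \tag{3.9}$$
If both are saturated, the left side is at least $|f_a-f_b|=|c_a-c_b|$.

*Step 1: representatives.* For each state we choose a set $Y\subseteq S$ and a representative $b^*\in Y$ of every $b\in S$, with $b^*=b$ for $b\in Y$. In case (a), let $Y$ be a maximal set of pairwise distant saturated arcs, and for $b\notin Y$ choose $b^*$ not distant from $b$. In case (b), let $Y=S$. In both cases, any two arcs of $Y$ on a common route are distant.

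Call a route *irregular* if it separates $b$ and $b^*$ for some $b\in S$. Such routes occur only in case (a). There, for $b\in S\setminus Y$, the failure of (3.9) gives $|c_b-c_{b^*}|<\frac12\max\{c_b,c_{b^*}\}$, so that $\max\{c_b,c_{b^*}\}\le2c_b$. Hence, in both cases,
$$\sum_{P\text{ irregular}}(f_P+g_P)\le2\tau\Lambda\,\mathbf 1[\text{case (a)}]\le\kappa^{1/10}\Lambda .$$
If neither $P$ nor $Q$ is irregular and $b\in Q\setminus P$ is saturated, then $b^*\in Q\setminus P$. This proves the first of the following inequalities. The second holds because $|P\cap Y|\le M$.
$$\begin{aligned}\beta_{PQ}&\le|(Q\setminus P)\cap Y|+\mathbf 1[P\text{ irregular}]+\mathbf 1[Q\text{ irregular}],\\ \beta_{QP}&\ge|(P\setminus Q)\cap Y|-M\,\mathbf 1[\,|P\cap Y|\ge2\,].\end{aligned}$$
Subtract, sum with weights $f_Pg_Q/d_i$, and use $f_a=c_a$ on $Y$:
$$B\le\sum_{a\in Y}(g_a-c_a)+\kappa^{1/10}\Lambda+M\sum_Pf_P\,\mathbf 1[\,|P\cap Y|\ge2\,]. \tag{3.10}$$

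*Step 2: rays of a route that contains both arcs.* Let $U_P$ be the set of states in which $P$ contains two distant bottlenecks of equal slack, and define $u$ as in Lemma 3.4. A step along a $P$-ray raises both slacks by one. It does not change (3.9), since neither $P$ nor the fallback separates the two arcs. Thus a $P$-ray that starts in $U_P$ stays in $U_P$. The states with $|P\cap Y|\ge2$ lie in $U_P$ and have disjoint $P$-rays. Lemma 3.4 therefore gives
$$\mathbf E\sum_Pf_P\,\mathbf 1[\,|P\cap Y|\ge2\,]\le\sum_P\sum_{f\in U_P}j_P(f)=O(\eta u^{1/4}+\mu)\,d. \tag{3.11}$$

*Step 3: rays of a route that contains only one arc.* It remains to show that $u$ is small. For distinct bottlenecks $a,b$, let $f_{ab}$ be the number of drivers who use both, and let $w_{ab}:=f_{ab}/c_a$. By (3.9),
$$\sum_Pf_P\mathbf 1_{U_P}\le\sum_{\{a,b\}\text{ distant}}f_{ab}\,\mathbf 1[s_a=s_b]\le\frac1\tau\sum_Q\ \sum_{a\in Q,\,b\notin Q}w_{ab}\,(f_Q+\hat g_Q)\,\mathbf 1[s_a=s_b]. \tag{3.12}$$
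Since $\sum_{b\neq a}f_{ab}\le Mf_a\le Mc_a$, every route $Q$ satisfies
$$\sum_{a\in Q,\,b\notin Q}w_{ab}\le M^2 \tag{3.13}$$
in every state.

Fix $a\in Q$ and $b\notin Q$. Along a $Q$-ray, $w_{ab}$ is constant and $s_a-s_b$ increases strictly. So the states with $s_a=s_b$ have disjoint $Q$-rays, and Lemma 3.4(i) yields
$$\mathbf E\big[w_{ab}f_Q\mathbf 1[s_a=s_b]\big]\le\sum_fw_{ab}(f)\,j_Q(f).$$
Summing, and using (3.13) and Lemma 3.4(ii),
$$\mathbf E\sum_Q\ \sum_{a\in Q,\,b\notin Q}w_{ab}\,f_Q\,\mathbf 1[s_a=s_b]=O(M^2\eta d). \tag{3.14}$$
In case (b), this shows that $u=O(M^3\eta)$.

In case (a), we must also handle $\hat g=g$. Here $g_Q\le d_i\le M\theta_Q/\mu$. With $\lambda:=\sqrt\mu/M\le1$, we have
$$g_Q\le\frac{h_Q}\lambda+\frac{\lambda g_Q^2}{h_Q}\le\frac{f_Q}\lambda+\frac{\theta_Q}\lambda+\frac{\lambda M}\mu\cdot\frac{g_Q\theta_Q}{h_Q}.$$
Insert this into (3.12). Apply (3.14) to the terms with $f_Q$, and (3.13) and (3.7) to the others. The result is
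$$\tau u=O\Big(\frac{M^2\eta}\lambda+\frac{M^2\mu}\lambda+\frac{\lambda M^4\eta}\mu\Big)=O\Big(\frac{M^3\eta}{\sqrt\mu}\Big)=O\Big(\frac{M^{7/2}\kappa^{1/2}}\varepsilon\Big).$$

In both cases, then, $u=O(M^{7/2}\kappa^{2/5}/\varepsilon)$. By (3.5) and (3.11), the last two terms of (3.10) have expectation
$$O\big(M\eta\kappa^{1/10}+M\eta u^{1/4}+M\mu\big)\,d=O\big(M^{19/8}\varepsilon^{-3/4}\kappa^{1/10}+M\varepsilon\big)\,\kappa d=O(\kappa\Delta d).$$
The first term of (3.10) is non-positive if $g$ is feasible, and $Y=S$ in case (b). □

### 3.5. The Performance Guarantee

We can now show that the population has small regret against every flow that respects the capacities.

**Theorem 3.7.** *Consider an instance with fallback routes and local complexity at most $M$, and parameters satisfying* (3.1). *Let the route costs $\ell_P(t,f)\in[0,1]$ be piecewise continuous in $t$ and otherwise arbitrary. For every initial state and every feasible flow $g$,*
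$$\frac1T\int_0^T\mathbb E\,\big\langle\ell(t,f(t)),\,f(t)-g\big\rangle\,dt\;\le\;O\Big(M\varepsilon+\frac{M^3\kappa^{1/10}}\varepsilon\Big)\,d .$$
*The implied constant depends only on the rule $\rho$.*

*Proof.* Lemma 3.6 gives $\mathbf EB\le O(\kappa\Delta d)$ in both cases. Since $\varepsilon+M\eta\le\Delta$, inequality (3.6) gives $\mathbf E\langle\ell,f-g\rangle\le O(\Delta d)$. The interval $[0,t_0]$ adds at most $dt_0/T\le\varepsilon d$ to the time average. □

We return to costs that come from latency functions.

**Corollary 3.8.** *There is a constant $c>0$, depending only on $\rho$, with the following property. Consider an instance with fallback routes, local complexity at most $M$, latencies in $\mathcal L$ and route travel times at most $1$. Let $0<\delta\le1$, $\varepsilon=c\delta/M$ and $\kappa\le(c\delta/M^2)^{20}$, and let $\mu$, the demands and $T$ satisfy* (3.1). *Then, from every initial state,*
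$$\frac1T\int_0^T\mathbb E\,C(f(t))\,dt\le\alpha(\mathcal L)(C^*+\delta d),\qquad\frac1T\int_0^T\mathbb E\,\Phi(f(t))\,dt\le\Phi^*+\delta d .$$
*For the largest permitted $\kappa$, a horizon $T=\mathrm{poly}(M/\delta)\ln K$ and demands $d_i\ge\mathrm{poly}(M/\delta)\,K$ suffice.*

*Proof.* These choices give $\Delta\le2c\delta$. Apply Theorem 3.7 and (2.1), with $g$ a system optimum for the first bound and a Beckmann equilibrium for the second. □

By Markov's inequality, the expected fraction of time at which $\Phi(f(t))>\Phi^*+\sqrt\delta\,d$ is at most $\sqrt\delta$. In this sense the drivers select the Beckmann equilibrium. For linear latencies, the factor $4/3$ cannot be lowered. On two parallel uncapacitated arcs with latencies $1$ and $x/d$, the bound on $\Phi$ forces the flow toward the equilibrium, whose cost is $\frac43C^*$.

In case (b), the multipliers can be read off from the process.

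**Corollary 3.9.** *Assume* (3.1) *and case* (b), *with costs given by latency functions. For each bottleneck $a$, let $y_a:=\nu(s_a=0)/\kappa$. Then $y$ is a nearly optimal solution of the Lagrangian dual of the Beckmann problem:*
$$\Phi^*-O(\Delta d)\le\min_g\Big\{\Phi(g)+\sum_ay_a(g_a-c_a)\Big\}\le\Phi^*,$$
*where $g$ ranges over all flows, with no capacity constraints.*

*Proof.* The upper bound is weak duality. By (3.6) and Lemma 3.6, every flow $g$ satisfies
$$(1+\kappa)^{-1}\,\mathbf E\langle\ell,f-g\rangle\le\sum_ay_a(g_a-c_a)+O(\Delta d).$$
Omitting the factor $(1+\kappa)^{-1}$ changes the left side by at most $\kappa d\le\Delta d$. Finally, $\langle\ell(f),f-g\rangle\ge\Phi^*-\Phi(g)$ in every state, by (2.1). □

## 4. The Case of a Strong Bias

We now take the logistic rule and remove the restriction on $\kappa$. The *$n$-fold copy* of an instance has demands $nd_i$, capacities $nc_a$ and latencies $\ell_a(\cdot/n)$. As $n\to\infty$, drivers become infinitesimal. We show that the Beckmann equilibrium is still selected, but possibly very slowly.

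### 4.1. Selection in the Long Run

The argument follows the treatment of large loss networks by Kelly (1986) and Hunt and Kurtz (1994), in which flows are rescaled and slacks are not.

**Theorem 4.1.** *Fix an instance with fallback routes, the logistic rule, and any $\kappa,\mu>0$. Let $T_n\to\infty$, however slowly. Run the $n$-fold copy from any state, and let $x=f(t)/n$ for a uniformly random $t\in[0,T_n]$. Every weak limit point of the law of $x$ is concentrated on feasible flows with*
$$C(x)\le\alpha(\mathcal L)\Big(C^*+\frac\mu\kappa\,d\Big)\qquad\text{and}\qquad\Phi(x)\le\Phi^*+\frac\mu\kappa\,d .$$

*Proof.* In this proof, constants may depend on the instance, $\kappa$ and $\mu$. Consider the rates
$$\tilde q(f,f'):=q(f,f')\,\rho\big(\kappa n\,[\Phi(f/n)-\Phi(f'/n)]\big).$$
Because $\rho(u)/\rho(-u)=e^u$, they are reversible with weights $\pi(f)e^{-\kappa n\Phi(f/n)}$. By (3.2), which holds as soon as all $\theta_P\ge1$, the smallest stationary probability is $e^{-O(n)}$. By uniform continuity of the latencies, the true rates are $(1+o(1))\tilde q$, uniformly. Let $\nu$ be the time-averaged law. Lemma 3.2 gives $\mathcal E(\nu)=o(n)$ for the rates $\tilde q$, and the Cauchy–Schwarz inequality gives
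$$\sum_{\{f,f'\}}\big|\nu(f)\tilde q(f,f')-\nu(f')\tilde q(f',f)\big|=o(n). \tag{4.1}$$

Regard each slack $s_a=nc_a-f_a$ as an element of the compact space $\{0,1,\dots,\infty\}$. Pass to a subsequence along which $(x,s)$ converges in law, and let $\nu_x$ be the conditional law of $s$ given $x$ in the limit. Almost surely, $s_a<\infty$ implies $x_a=c_a$.

Let $\chi_P$ be the incidence vector of $P$ on the bottlenecks, and from now on let $\theta$ refer to the original instance. Multiply the difference in (4.1) for the pair $\{f,f^P\}$ by a continuous function of $(x,s)$, evaluated at $f^P$. Sum over $f$, divide by $n$, and pass to the limit. This is legitimate because the map $s\mapsto s+\chi_P$ and the indicator of $s\ge\chi_P$ are continuous. There are only countably many slack vectors, so for almost every $x$, all $s$ and all $P\in\mathcal P_i$,
$$\nu_x(s)\,\frac{x_P\,e^{\kappa\ell_P(x)}}{x_P+\theta_P}=\nu_x(s+\chi_P)\,\frac{x_{O_i}\,e^{\kappa\ell_{O_i}(x)}}{x_{O_i}+\theta_{O_i}}. \tag{4.2}$$

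Fix such an $x$, and an $s$ with $\nu_x(s)>0$. Every pair uses some route, so (4.2) shows that $x_{O_i}>0$. It also shows that adding $\chi_P$ for a used route $P$ preserves positivity of $\nu_x$. Each arc of finite slack lies on a used route. Hence $\nu_x(s')>0$ for some $s'$ with all entries at least $1$. Applying (4.2) at $s'-\chi_P$ shows that $x_P>0$ for every route. Thus
$$\nu_x(\,\cdot+\chi_P)=e^{w_P-w_{O_i}}\,\nu_x(\cdot),\qquad\text{where } w_P:=\kappa\ell_P(x)-\ln(1+\theta_P/x_P).$$

Consider the rational cone of vectors $v$ with $\sum_{P\in\mathcal P_i}v_P=0$ for all $i$ and $\sum_{P\ni a}v_P\le0$ whenever $s_a<\infty$. For an integral $v$ in this cone, $s'':=s-\sum_Pv_P\chi_P$ is a slack vector, and $s''+\sum_Pv_P^+\chi_P=s+\sum_Pv_P^-\chi_P$. Therefore $\nu_x(s'')=e^{-\langle w,v\rangle}\nu_x(s)$. This is at most $1$ for all positive integer multiples of $v$, so $\langle w,v\rangle\ge0$.

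The integral vectors generate the cone, and the cone contains $g-x$ for every feasible $g$. Consequently,
$$\kappa\langle\ell(x),x-g\rangle\le\sum_P(x_P-g_P)\ln(1+\theta_P/x_P)\le\sum_P\theta_P=\mu d .$$
The theorem follows from (2.1). □

### 4.2. Exponentially Slow Instances

Theorem 4.1 cannot be made uniform over networks of bounded local complexity. Our construction adapts the use of bipartite expanders in slow-mixing results for the hard-core model (Galvin and Tetali 2006).

**Theorem 4.2.** *For every $R\ge1$ there are constants $M$ and $\kappa_1$ such that, for infinitely many $m$, there is an instance with the following properties. It has $2m$ OD-pairs and constant latencies. Each pair has a fallback and one other route, which contains $M$ bottlenecks. Under the logistic rule with uniform exploration, for any $\kappa\ge\kappa_1$ and $0<\mu\le1$, the $n$-fold copy started at a suitable user equilibrium costs at least $R$ times its system optimum throughout $[0,e^m]$, with probability tending to $1$ as $n\to\infty$.*

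*Proof.* Let $\gamma=1/(4R)$. There are $M$ and $\sigma\in(0,1]$ such that, for infinitely many $m$, some $M$-regular bipartite graph with sides $V_1,V_2$ of size $m$ has the following property: every $Z\subseteq V_1$ with $|Z|\le\sigma m$ has at least $3|Z|/\gamma$ neighbors (see Hoory, Linial, and Wigderson 2006). Take $m$ large.

We describe the $n$-fold copy. Each edge of the graph is a bottleneck of capacity $n$. Each vertex is an OD-pair with $n$ drivers. Its *fast route* traverses the bottlenecks of the incident edges, joined by private arcs, and takes time $0$. Its fallback takes time $1$ if the vertex is in $V_1$, and time $\gamma$ if it is in $V_2$.

Let the *height* $X_v$ count the drivers on the fast route for $v\in V_1$, and those on the fallback for $v\in V_2$. The capacities say that $X_v\le X_{v'}$ for every edge from $v\in V_1$ to $v'\in V_2$. We start with all heights equal to $\lceil n/4\rceil$, which is a user equilibrium. The state with all heights equal to $n$ costs $\gamma mn$, while every state with all heights at most $3n/4$ costs at least $mn/4$. So it suffices to show that no height exceeds $3n/4$ before time $e^m$.

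Put $\theta=\mu n/2$, and let $\gamma_v=1$ on $V_1$ and $\gamma_v=-\gamma$ on $V_2$. Height $X_v$ attempts to rise and to fall at rates
$$\frac{(n-X_v)(X_v+\theta)}n\,\rho(\kappa\gamma_v)\qquad\text{and}\qquad\frac{X_v(n-X_v+\theta)}n\,\rho(-\kappa\gamma_v).$$
This chain is reversible. For $X_v\ge n/4$ and large $n$, raising $X_v$ by one multiplies the stationary weight by
$$e^{\kappa\gamma_v}\,\frac{X_v+\theta}{X_v+1}\cdot\frac{n-X_v}{n-X_v-1+\theta}\le3e^{\kappa\gamma_v}. \tag{4.3}$$

Let $r=\lfloor\sigma m\rfloor\ge\sigma m/2$. We compare $X$ with a process $\hat X$ that has the same initial state and runs in phases. A phase starts with all heights equal to some $j$. It follows the same rules, except that falls below $j$ are suppressed. It ends when the total excess $\sum_v(\hat X_v-j)$ reaches $r$, and all heights are then raised to $j+r$.

Couple the processes by using the same attempts at every vertex where their heights agree, and independent attempts elsewhere. Suppose that $X\le\hat X$ and $X_v=\hat X_v$. Then a rise of $v$ that is allowed in $X$ is allowed in $\hat X$, and a fall that is allowed in $\hat X$ is allowed in $X$. Hence $X\le\hat X$ persists.

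Consider a phase with $j+r\le3n/4$ and a state in which it can end. Let $E_1$ and $E_2$ be the total excesses on the two sides, so that $E_1+E_2=r$. For $l\ge1$, the set $\{v\in V_1:\hat X_v\ge j+l\}$ has at most $r$ elements, and all its neighbors have height at least $j+l$. Summing the expansion inequality over $l$ gives $E_2\ge3E_1/\gamma$. It follows that $E_1-\gamma E_2\le-\gamma r/2$.

Normalize the stationary weights so that the first state of the phase has weight $1$. There are at most $\binom{2m+r}r\le8^m$ end states. By (4.3), their total weight is at most
$$8^m\,3^r\,e^{-\kappa\gamma r/2}\le e^{-2m}\qquad\text{for }\kappa\ge\kappa_1:=24/(\gamma\sigma).$$

The weights are invariant for the chain restricted to heights at least $j$ and total excess at most $r$. They dominate its initial law, and hence its law at all times. The total jump rate is at most $8mn$. By detailed balance, the expected number of jumps into end states up to time $t$ is therefore at most $8mn\,t\,e^{-2m}$. So the phase lasts at least $e^{2m}/(16mn)$ with probability at least $1/2$.

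The lengths of the phases are independent. For large $n$, at least $n/(3m)$ phases satisfy $j+r\le3n/4$. With probability tending to $1$, at least a third of them last that long. Their total length is then at least $e^{2m}/(144m^2)$, which exceeds $e^m$ for large $m$. □

## 5. Conclusion

With hard capacities, the equilibrium condition alone gives no guarantee on total travel time. For weakly biased imitation in large populations with fallback routes, the guarantee of the uncapacitated model returns, up to a small additive error. Mistakes keep releasing capacity, the bias determines who tends to receive it, and refusals take the place of prices. Theorem 4.2 shows that drivers who make fewer mistakes can do much worse for a very long time.

Our bounds concern time averages, their error is additive, and the exponents in Corollary 3.8 are too large for numerical prediction. It would be useful to know the largest bias for which the time remains independent of the size of the network, and whether planar networks tolerate a larger one. We also do not know whether the logarithmic dependence on the number of routes holds without the separation of capacities in Definition 3.1(b).

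## References

Ackermann, H., P. Berenbrink, S. Fischer, and M. Hoefer (2008). Concurrent imitation dynamics in congestion games. arXiv:0808.2081.

Asadpour, A. and A. Saberi (2009). On the inefficiency ratio of stable equilibria in congestion games. In *Internet and Network Economics (WINE)*, pp. 545–552. Springer.

Beckmann, M. J., C. B. McGuire, and C. B. Winsten (1956). *Studies in the Economics of Transportation*. Yale University Press.

Blum, A., E. Even-Dar, and K. Ligett (2010). Routing without regret. *Theory of Computing 6*, 179–199.

Blume, L. E. (1993). The statistical mechanics of strategic interaction. *Games and Economic Behavior 5*, 387–424.

Burdzy, K. and Z.-Q. Chen (2008). Discrete approximations to reflected Brownian motion. *Annals of Probability 36*, 698–727.

Correa, J. R., A. S. Schulz, and N. E. Stier-Moses (2004). Selfish routing in capacitated networks. *Mathematics of Operations Research 29*, 961–976.

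Fischer, S., H. Räcke, and B. Vöcking (2010). Fast convergence to Wardrop equilibria by adaptive sampling methods. *SIAM Journal on Computing 39*, 3700–3735.

Galvin, D. and P. Tetali (2006). Slow mixing of Glauber dynamics for the hard-core model on regular bipartite graphs. *Random Structures & Algorithms 28*, 427–443.

Guo, M. Z., G. C. Papanicolaou, and S. R. S. Varadhan (1988). Nonlinear diffusion limit for a system with nearest neighbor interactions. *Communications in Mathematical Physics 118*, 31–59.

Guo, R.-Y., H. Yang, H.-J. Huang, and Z. Tan (2016). Day-to-day flow dynamics and congestion control. *Transportation Science 50*, 982–997.

Hofbauer, J. and K. Sigmund (1998). *Evolutionary Games and Population Dynamics*. Cambridge University Press.

Hoory, S., N. Linial, and A. Wigderson (2006). Expander graphs and their applications. *Bulletin of the American Mathematical Society 43*, 439–561.

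Hunt, P. J. and T. G. Kurtz (1994). Large loss networks. *Stochastic Processes and their Applications 53*, 363–378.

Kelly, F. P. (1986). Blocking probabilities in large circuit-switched networks. *Advances in Applied Probability 18*, 473–505.

Kleer, P. (2021). Sampling from the Gibbs distribution in congestion games. arXiv:2105.12982.

Larsson, T. and M. Patriksson (1999). Side constrained traffic equilibrium models: analysis, computation and applications. *Transportation Research Part B 33*, 233–264.

Liu, K., S. Mohanty, P. Raghavendra, A. Rajaraman, and D. X. Wu (2024). Locally stationary distributions: A framework for analyzing slow-mixing Markov chains. arXiv:2405.20849.

Marcotte, P., S. Nguyen, and A. Schoeb (2004). A strategic flow model of traffic assignment in static capacitated networks. *Operations Research 52*, 191–212.

Nagurney, A. and D. Zhang (1996). *Projected Dynamical Systems and Variational Inequalities with Applications*. Kluwer.

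Roughgarden, T. (2003). The price of anarchy is independent of the network topology. *Journal of Computer and System Sciences 67*, 341–364.

Roughgarden, T. and É. Tardos (2002). How bad is selfish routing? *Journal of the ACM 49*, 236–259.

Schulz, A. S. and N. Stier Moses (2002). On the performance of user equilibria in traffic networks. MIT Sloan School of Management Working Paper 4274-02.

Traulsen, A., M. A. Nowak, and J. M. Pacheco (2006). Stochastic dynamics of invasion and fixation. *Physical Review E 74*, 011909.

Zachary, S. and I. Ziedins (2009). Loss networks. arXiv:0903.0640.
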